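# Unconditional Limitations of Transformers in Solving POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) showed that, if $\mathsf{TC}^0\neq\mathsf{NC}^1$, log-precision Transformers of constant depth and polynomial width cannot solve certain finite POMDPs. We construct one finite POMDP on which Transformers fail with no complexity assumption. To solve it at horizon $n$, uniform Transformers need width $2^{\Omega(n)}$ at constant depth, and depth $\Omega(n/\log n)$ at polynomial width. With constant depth and polynomial width, their regret is at least $n^{-O(1)}$. The underlying trade-off is optimal over all finite POMDPs up to a logarithmic factor. When the horizon is not truncated, size $2^{\Omega(n)}$ is necessary at step $n$, for arbitrary weights and depth. For arbitrary weights at a finite horizon, we weaken the hypothesis to $\mathsf{PSPACE}\not\subseteq\mathsf{TC}^0/\mathrm{poly}$ and prove that this hypothesis is necessary.

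## 1 Introduction

An agent that sees only part of its environment must act on its history. In partially observable reinforcement learning, a sequence model summarizes the history and an RL head turns the summary into an action. Transformers are a common choice for the sequence model.

Lu et al. (2024) found a limitation of this choice. They associate a finite POMDP $\mathcal M^L$ with each regular language $L$. Their main result, Theorem 4.4, assumes that $\mathsf{TC}^0\ne\mathsf{NC}^1$ and that $L$ is $\mathsf{NC}^1$-complete. It concludes that log-precision Transformers of constant depth and polynomial width fail to solve $\mathcal M^L$ at some horizon.

Regular languages leave little room to go further. They have circuits of logarithmic depth, and if the conjecture is false, constant-depth Transformers solve all these POMDPs (Lemma A.1). We therefore ask: *Is there a finite POMDP that Transformers provably cannot solve?*

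We construct such a POMDP. As in $\mathcal M^L$, the agent reads a random string and declares whether it belongs to a language. The agent must then defend its declaration by playing out a computation. The environment has only finitely many states, yet its expected reward checks the whole computation in linear time. This allows languages far beyond the regular ones. We make three contributions.

- **Finite horizon.** We prove an unconditional and nearly tight trade-off between depth, size and the complexity of the weights, together with a regret bound (Theorem 4.3).
- **Untruncated horizon.** We prove an unconditional exponential size bound for arbitrary weights (Theorem 4.7).
- **Necessary hypotheses.** For arbitrary weights at a finite horizon, we identify the exact hypothesis under which Transformers fail (Theorem 4.6). We do the same for their separation from recurrent networks (Theorem 5.1).

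## 2 Related Work

**Conditional limitations of Transformers.** Merrill and Sabharwal (2023a) simulate Transformers by threshold circuits, and Li et al. (2024) give a converse. Recent results on regular languages (Petty et al., 2026) and hidden Markov models (Yang et al., 2026) still assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. Feng and Zhong (2024) obtain policy lower bounds from $\mathsf{TC}^0\neq\mathsf P$ or $\mathsf{TC}^0\ne\mathsf{NP}$, for MDPs whose state spaces grow with the instance.

**Unconditional limitations of Transformers.** Chen et al. (2024) show that depth-$D$ decoders need more than $n^{2^{-4D}}$ bits per token for sequential function composition. Their bound allows arbitrary weights but is sublinear. Merrill and Sabharwal (2023b) use uniformity and a theorem of Allender (1999) to exclude the permanent. Theorem 4.3 also uses uniformity, through a standard diagonal argument. Neither earlier result concerns a fixed finite environment.

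**Complexity of POMDPs.** Finite-horizon planning is $\mathsf{PSPACE}$-complete when the POMDP is part of the input (Papadimitriou and Tsitsiklis, 1987). Infinite-horizon planning is undecidable (Madani et al., 2003). Emptiness of probabilistic automata remains undecidable in fixed dimension (Blondel and Canterini, 2003), and even when only the initial distribution varies (Rote, 2024).

These are the closest constructions to ours. From this literature we borrow the testing of equalities by squares, and Turakainen's (1969) conversion of integer matrices into stochastic ones. Encoding a stack in a free group with markers follows Kambites (2009). Replacing an opponent by chance follows Papadimitriou (1985). Our contribution is to combine these tools into a linear-time simulation of alternation in one POMDP, with the instance supplied by the observations.

## 3 Preliminaries

**POMDP.** A finite POMDP $\mathcal M$ has finitely many states, actions and observations. Its probabilities, rewards and discount $\gamma\in(0,1)$ are rational. A policy may be randomized, and it sees all past observations, actions and rewards. The truncation $\mathcal M(n)$ counts only steps $0,\dots,n-1$.

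The *regret* of a policy is the optimal expected discounted return minus the policy's own. As in Lu et al. (2024), a policy *solves* a problem if it is optimal, that is, has zero regret.

**Transformer.** We treat the Transformer and its RL head as one network that outputs action probabilities. It has depth $D\geq1$, width $d$, precision $p$ and context length $n$. Its weights, including position embeddings, form a bit string $\theta$. Its *size* $s$ is the number of bits in its input, weights and activations, so $n\le s\le\mathrm{poly}(n,D,d,p)$.

Our lower bounds use only the following property.

> The forward pass has $O(D)$ stages. Each stage applies one of finitely many fixed functions in DLOGTIME-uniform $\mathsf{TC}^0$ to the previous stage's output, the weights and the dimensions.

We call this list of functions the *architecture*. The property holds in the usual model, in which sums are computed exactly and then rounded (Merrill and Sabharwal, 2023b; Chiang, 2025). Our upper bounds use ordinary softmax attention and ReLU layers.

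**Weight complexity.** Fix the universal alternating machine $U$ of Appendix A.2. Let $K$ be the least value of $|P|+t$ for which the following holds: $U$ accepts $(P,i,b)$ within $t$ steps if $\theta_i=b$, and does not accept otherwise. This is an alternating form of $\mathrm{KT}$ complexity (Allender et al., 2006).

A family of networks is *uniform* if $\theta_i$ is computable from $(n,i)$ in time $O(\log s)$. Then $K=O(\log s)$. Logspace-uniform families have $K=O(\log^2 s)$.

**Alternating stack machine.** Such a machine has a finite control and $k$ stacks over an alphabet $\Gamma\supseteq\{0,1,\bot\}$. Initially stack 1 holds $\bot x$, with its top on the right, and the other stacks hold $\bot$.

In a nonterminal state $q$, the machine pops a symbol $c$ from stack $i(q)$. Given a choice bit $b$, it pushes a word $w(q,c,b)$ of length at most two onto that stack and enters state $\delta(q,c,b)$. A popped bottom marker is always restored.

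Each nonterminal state has an *owner* in $\{0,1\}$, and each terminal state has a *value* in $\{0,1\}$. A configuration owned by $j$ has value $j$ if some successor does, and value $1-j$ otherwise. The machine decides $L$ if the initial configuration has value $L(x)$, the membership bit of $x$.

The machine is *balanced* if all paths on input $x$ have the same finite length $\tau(x)$.

## 4 Limitations of Transformers in Partially Observable RL

### 4.1 Reduction from Alternating Machines to POMDPs

**Proposition 4.1.** *Let a balanced alternating $k$-stack machine decide $L$, and put*
$$T(x)=2|x|+3\tau(x)+k+1.$$
*For every discount $\gamma$ there are a finite POMDP $\mathcal M_L$ and a constant $c_0$ with the following property. For each $x\in\{0,1\}^*$ there is a history $h_x$ that displays $x$ followed by an end symbol, and whose other entries are fixed. Suppose a policy fails to play $\mathrm{claim}(L(x))$ at $h_x$ with probability $\eta$. Then its regret is at least $\eta\,2^{-c_0T(x)}$, both in $\mathcal M_L$ and in every $\mathcal M_L(n)$ with $n>T(x)$.*

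**Proof idea.** After claiming $j$, the agent makes the choices of owner $j$, and chance makes the others. The agent also names each popped symbol. Its moves multiply elements of a free group, and a false name leaves a factor that can never cancel. The law of a finite hidden variable records these products, and the final reward tests whether they are trivial. See Appendix B.1.

**Definition 4.2 (The hard POMDP).** Let $\mathcal M_\star=\mathcal M_{L_\star}$, where $L_\star$ is the language constructed in Appendix B.2. It is the disjoint union of a diagonal language, a padded $\mathsf{PSPACE}$-complete language and a decidable language of exponential circuit complexity.

This POMDP depends on neither the horizon nor the architecture.

### 4.2 Limitations in Fitting: Solving $\mathcal M_\star(n)$

**Theorem 4.3.** *For every architecture there is a constant $C$ with the following property. Given a network with context length $n$, put*
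$$\Lambda=D\log s+K.$$
*If $n\ge C\Lambda$, its regret in $\mathcal M_\star(n)$ is at least $2^{-C\Lambda}$. In particular, solving $\mathcal M_\star(n)$ requires*
$$D\log s+K> n/C .$$

**Proof idea.** An alternating machine can evaluate the network's decision in time $O(\Lambda)$ from a program of length $O(\Lambda)$. With probability $2^{-O(\Lambda)}$, the observations spell out this program. The diagonal language then makes the network's decision wrong. See Appendix B.3.

**Corollary 4.4.** *For uniform Transformers of at most polynomial precision, the following hold at all sufficiently large $n$.*

1. *At constant depth and polynomial width, the regret in $\mathcal M_\star(n)$ is at least $n^{-O(1)}$.*
2. *At constant depth, solving $\mathcal M_\star(n)$ requires width $2^{\Omega(n)}$.*
3. *At polynomial width, solving $\mathcal M_\star(n)$ requires depth $\Omega(n/\log n)$. This also holds for logspace-uniform families.*

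No finite POMDP admits a much stronger bound.

**Proposition 4.5.** *For every finite POMDP $\mathcal M$, some constant-depth Transformer with $\log s=O(n)$ and $K=O(n\log n)$ solves $\mathcal M(n)$. Moreover, at any horizon, constant depth and width $\mathrm{poly}(1/\varepsilon)$ suffice for regret at most $\varepsilon$.*

The proof is in Appendix B.4. By the second statement, every superpolynomial width bound for a fixed discounted POMDP concerns superpolynomially small regret. This includes the bound of Lu et al.

For unrestricted weights, we determine exactly which hypothesis is needed.

**Theorem 4.6.** *The following are equivalent.*

1. $\mathsf{PSPACE}\not\subseteq\mathsf{TC}^0/\mathrm{poly}$.
2. *For every depth $D$ and polynomial $q$, there is an $n$ such that no Transformer of depth $D$ and size at most $q(n)$ solves $\mathcal M_\star(n)$.*
3. *Statement 2 holds with some finite POMDP in place of $\mathcal M_\star$.*

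The proof is in Appendix B.5. The theorem of Lu et al. can be read in two ways, and we improve on both. For logspace-uniform networks, Corollary 4.4 removes the hypothesis. For nonuniform networks, Theorem 4.6 replaces $\mathsf{NC}^1$ in the hypothesis by $\mathsf{PSPACE}$.

### 4.3 Limitations in Generalization: Solving $\mathcal M_\star$

For the untruncated problem, Lu et al. rule out a single softmax Transformer with a Lipschitz head. We need no Lipschitz condition, and we allow a new, exponentially large network at every length.

**Theorem 4.7.** *For every architecture there is a $\beta>0$ such that the following holds for all large $m$. Take any network of size at most $2^{\beta m}$, with arbitrary weights and depth. On at least a $\frac12-2^{-m/4}$ fraction of the histories $h_{1y}$, $y\in\{0,1\}^m$, it plays a suboptimal action with probability at least $\frac12$. Consequently, any family of networks that solves $\mathcal M_\star$ has size $2^{\Omega(n)}$ at step $n$.*

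**Proof idea.** The agent must make its claim immediately, but the defence may take arbitrarily long. Optimal claims can therefore encode any decidable language. See Appendix B.6.

## 5 Comparing Transformers and RNNs

The same reduction determines when recurrence helps. A *polynomial-size recurrent policy* is deterministic and keeps $\mathrm{poly}(n)$ bits of state. Its update and readout are constant-depth ReLU networks of polynomial size.

**Theorem 5.1.** *The following are equivalent.*

1. $\mathsf P\not\subseteq\mathsf{TC}^0/\mathrm{poly}$.
2. *Some finite POMDP has truncations that are solved by polynomial-size recurrent policies, but not by constant-depth, polynomial-size Transformers.*

*If $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$, the separation persists against polylogarithmic depth.*

**Proof idea.** A recurrent policy can advance a computation by one step per observation, so it can decide a padded $\mathsf P$-complete language online. See Appendix B.7.

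## 6 Conclusion

One finite POMDP forces exponential width or nearly linear depth on uniform Transformers, with no complexity assumption. Without truncation, it forces exponential size for arbitrary weights.

The results have limits. The hard POMDP does not come from a regular language, and we do not separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$. The unconditional finite-horizon bound needs weights of low complexity, and Theorem 4.6 shows what removing that condition would entail. Finally, Theorem 4.7 applies to any network with small circuits, including recurrent ones. Our separation between the two architectures remains conditional.

## A Additional Background and Notation

### A.1 Threshold circuits as Transformers

The following simulation is standard; compare Li et al. (2024).

**Lemma A.1.** *Suppose a threshold circuit of depth $\Delta$ and size $S\ge n$ computes a policy on histories padded to length $n$. Then a Transformer of depth $O(\Delta)$, width $O(S)$ and precision $O(\log S)$ computes that policy.*

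*Proof.* From one-hot embeddings, a ReLU layer forms the indicator of each pair (position, token). Uniform causal attention averages these indicators. The map $z\mapsto\mathrm{ReLU}(2nz)-\mathrm{ReLU}(2nz-1)$ turns the averages back into bits, so every position now holds its padded history. Further layers evaluate the circuit, using $\mathrm{ReLU}(z-a+1)-\mathrm{ReLU}(z-a)$ for the integer test $z\ge a$. ∎

### A.2 Alternating machines

We use multitape alternating machines that have an ordinary input and a separate *query string* $x$. A path ends by accepting, by rejecting, or by asserting "$x_i=b$" for an address $i$ written on a tape. In the last case it accepts exactly when the assertion is true. Acceptance within $t$ steps means that there is an accepting subtree of depth at most $t$. The definition of $K$ allows no queries.

We use four standard facts.

**(F1)** For a function in DLOGTIME-uniform $\mathsf{TC}^0$ on $s$ bits, the assertion "output bit $i$ equals $b$" is decidable in alternating time $O(\log s)$. Each path reads at most one argument bit, at its end (Ruzzo, 1981; Barrington et al., 1990).

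**(F2)** Space $z$ can be simulated in alternating time $O(z^2)$ when $z$ is at least the input length. Alternating polynomial time equals $\mathsf{PSPACE}$ (Chandra et al., 1981).

**(F3)** There is a universal machine $U$ with linear slowdown (Paul et al., 1980). That is, $U$ accepts $\langle V\rangle y$ exactly when $V$ accepts $y$, with the same query string, and time $t$ becomes $O_V(t+|y|)$.

The usual proof also handles queries. The simulator plays the game of $V$, existentially guessing the scanned symbols and recording the moves. When $V$ halts, the simulator branches universally. One branch per tape replays the record and checks the guesses. A last branch rebuilds the query address and gives the verdict of $V$.

**(F4)** A language in alternating linear time has a balanced stack machine with $\tau(x)=O(|x|+1)$. To see this, replace each tape by two stacks, add a unary clock on another stack, and idle after the verdict until the clock expires. Every decidable language also has a balanced machine, since a halting deterministic machine is balanced.

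## B Theoretical Results

### B.1 Proof of Proposition 4.1

Let $F$ be the free group on $\Gamma\cup\{\diamond\}$, where $\diamond$ is a new marker. Call the generators *positive* letters and their inverses *negative* letters. We reduce words from left to right, so each arriving letter either cancels the last letter or is appended.

**Lemma B.1.** *Suppose that in a word, whenever a negative letter is immediately followed by a positive one, the pair is $c^{-1}\diamond$ with $c\in\Gamma$. If the word equals $1$ in $F$, then every negative letter cancels on arrival.*

*Proof.* We show that no positive letter cancels on arrival. Suppose otherwise, and take the first one that does.

Just before it arrives, the reduced word ends in a negative letter. The previously read letter was therefore negative, since a positive one would have been appended. So these two letters are $c^{-1}\diamond$, and the reduced word ended in $\diamond^{-1}$ after $c^{-1}$ was read. Hence $c^{-1}$ cancelled an occurrence of $c$ that lay directly after $\diamond^{-1}$ in the reduced word.

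By hypothesis, that occurrence of $c$ was either the first letter read or was read directly after a positive letter. Such a positive letter had been appended. So $c$ cannot lie directly after $\diamond^{-1}$, a contradiction.

It follows that an appended negative letter is never removed. Since the word equals $1$, none is ever appended. ∎

**Lemma B.2.** *Let $r=3k+1$. There are a map $v:F^k\to\mathbb Z^r$ into row vectors and an integer column vector $\phi$ with these properties.*

1. *For each $e\in F^k$, some integer matrix $W_e$ satisfies $v(ge)=v(g)W_e$ for all $g$.*
2. *We have $v(g)\phi=1$ if $g=1$, and $v(g)\phi\le0$ otherwise.*

*Proof.* The matrices
$$X=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group (Sanov, 1947). Its elements have even off-diagonal entries and diagonal entries congruent to $1$ modulo $4$. Embed $F$ in this group by sending its $j$-th generator to $Y^jXY^{-j}$.

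If an image has upper right entry zero, the determinant and the congruences force it to be a power of $Y$. Every image has exponent sum zero in $Y$, so this power is the identity.

Let $(y_i,z_i)$ be the first row of the image of $g_i$. We have shown that $z_i=0$ exactly when $g_i=1$. Define
$$v(g)=\bigl(1,(y_i^2,y_iz_i,z_i^2)_{i\le k}\bigr),\qquad v(g)\phi=1-\sum_i z_i^2 .$$
Right multiplication acts linearly on $(y_i,z_i)$, and hence on its quadratic monomials. Both properties follow. ∎

**The visible part.** A state of $\mathcal M_L$ consists of a mode, a symbol $\sigma\in\{0,1,\#\}$ and a hidden variable $\xi\in\{1,\dots,r+1\}$. The agent observes the mode and the symbol. At every step the symbol is drawn uniformly and independently.

The modes are *load*, *dead*, and the pairs $(q,j)$ of a machine state and a claim. The initial mode is load, and $q_0$ denotes the machine's initial state.

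For the analysis we attach to each history a tuple $g\in F^k$, initially $(\bot,\dots,\bot)$. The legal actions are as follows.

| Situation | Action | Next mode | Change in $g$ |
|---|---|---|---|
| load, $\sigma\in\{0,1\}$ | wait | load | $g_1\gets g_1\sigma$ |
| load, $\sigma=\#$ | claim$(j)$ | $(q_0,j)$ | none |
| $(q,j)$, $q$ nonterminal | move$(c,b)$ | $(\delta(q,c,b'),j)$ | $g_{i(q)}\gets g_{i(q)}\,c^{-1}\diamond^{3-\lvert w\rvert}w$ |
| $(q,j)$, $q$ nonterminal | erase$(i,\diamond)$ | unchanged | $g_i\gets g_i\diamond^{-1}$ |
| $(q,j)$, $q$ terminal of value $j$ | erase$(i,a)$, $a\in\Gamma\cup\{\diamond\}$ | unchanged | $g_i\gets g_ia^{-1}$ |
| $(q,j)$, $q$ terminal of value $j$ | stop | dead | none |

In a move, $b'=b$ if $j$ owns $q$, and $b'=\mathbf 1[\sigma=1]$ otherwise. Also $w=w(q,c,b')$. Every other action leads to the absorbing mode dead and leaves $g$ unchanged.

Only a legal stop carries a reward. The history $h_x$ displays $x\#$ in mode load, with all earlier actions equal to wait and all rewards zero.

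**The hidden part.** Let $u$ be the uniform row vector of length $r+1$, and let $J=\mathbf 1u$. Put
$$E=[\,I_r\mid-\mathbf 1\,],\qquad Z=(I_{r+1}-J)\begin{pmatrix}I_r\\0\end{pmatrix}.$$
Then $E\mathbf 1=0$, $uZ=0$ and $EZ=I_r$.

When a step multiplies $g$ by $e$, the hidden variable moves according to
$$\Pi_e=J+\lambda ZW_eE.$$
Its initial law is $u+\lambda v(\bot,\dots,\bot)E$. A legal stop pays $(Z\phi)_\xi$.

The element $e$ depends only on the mode, symbol and action, so only finitely many $e$ occur. For a small rational $\lambda\in(0,1)$, every $\Pi_e$ is therefore stochastic and the initial law is a probability vector. This defines a finite POMDP.

For every scalar $\alpha$ and row vector $v$,
$$(u+\alpha vE)\Pi_e=u+\alpha\lambda\, vW_eE.$$
Before a stop, neither observations nor rewards depend on $\xi$. By induction, the law of $\xi$ given the history at time $t$ is $u+\lambda^{t+1}v(g)E$. A legal stop at time $t$ thus has expected discounted reward
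$$\gamma^t\lambda^{t+1}v(g)\phi. \tag{1}$$
Call an episode *successful* if it makes a legal stop with $g=1$. By Lemma B.2, all other episodes contribute at most zero to the return.

**Successful episodes.** Condition on the symbols beginning with $x\#$, and let $m=|x|$. This event has probability $3^{-(m+1)}$.

The unreduced word of each $g_i$ satisfies the hypothesis of Lemma B.1, because every move inserts at least one marker. In a successful episode, every negative letter therefore cancels on arrival. By induction over the moves, deleting the markers from the reduced word $g_i$ gives the true content of stack $i$, and every move names the true top symbol. So the moves form a genuine computation path. It has length $\tau(x)$ and ends in a state whose value is the claim.

The total number of positive letters is then
$$N=k+m+3\tau(x).$$
Each action strictly between the claim and the stop contributes exactly one negative letter. Since $g=1$, there are exactly $N$ such actions. The claim occurs at time $m$, so the stop occurs at time $m+N+1=T(x)$. By (1), every successful episode on $x$ is worth
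$$\omega(x)=\gamma^{T(x)}\lambda^{T(x)+1}.$$

**A true claim.** After claiming $j=L(x)$, the agent can succeed with certainty. Before each move it erases the markers at the end of the relevant word. It then names the true top symbol and, if $j$ owns the state, chooses a successor of value $j$. At the other states both successors have value $j$. On reaching a terminal state, it erases all remaining letters and stops.

One policy does this for all $x$. Hence the optimal return is
$$\sum_x3^{-(|x|+1)}\omega(x),$$
where in $\mathcal M_L(n)$ the sum is restricted to $T(x)<n$. No policy does better on any individual $x$.

**A false claim.** Suppose $j\ne L(x)$. Before each of the next $N$ symbols is drawn, designate one symbol as follows. If all moves so far are genuine, and the current configuration has both owner and value $1-j$, designate a choice bit that preserves this value. Otherwise designate $0$.

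With probability $3^{-N}$, all $N$ symbols are the designated ones. A genuine path then keeps the value $1-j$ throughout these steps, so the episode is not successful.

**The regret.** Conditional on $x$, the given policy fails to make the true claim with probability at least $\eta$. This includes the possibility of an illegal action during loading. In that event it is unsuccessful with probability at least $3^{-N}$. Its regret is therefore at least
$$3^{-(m+1)}\,\eta\,3^{-N}\omega(x)=\eta\lambda(\gamma\lambda/3)^{T(x)}\ge\eta\,2^{-c_0T(x)},$$
where $c_0=\log_2\bigl(3/(\gamma\lambda^2)\bigr)$. ∎

### B.2 The language in Definition 4.2

The language $L_\star$ has three parts. Strings of any other form are rejected.

**Diagonal part.** A string $x=00\,1^{|P|}\,0\,P\,z$ belongs to $L_\star$ exactly when $U$, on input $P$ and query string $x$, does not accept within $|x|$ steps.

This is decidable in alternating linear time. Run $U$ under a clock, treating a timeout as rejection. Answer a final query by counting through $x$, in time $O(|x|)$. Then exchange the two owners and the two verdicts.

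**Complete part.** Fix an alternating polynomial-time machine for true quantified Boolean formulas. A string $01\,1^{|y|}\,0\,y\,z$ belongs to $L_\star$ exactly when that machine accepts $y$ within $|z|$ steps. This is also decidable in alternating linear time.

**Hard part.** For large $m$, some function $f_m:\{0,1\}^m\to\{0,1\}$ agrees with every Boolean circuit of size at most $2^{m/4}$ on at most a $\frac12+2^{-m/4}$ fraction of inputs. Indeed, by Hoeffding's inequality, a random function violates this for a given circuit with probability at most $\exp(-2\cdot2^{m/2})$. There are only $2^{O(m2^{m/4})}$ such circuits.

Take the lexicographically first such $f_m$, or the zero function if there is none. Put $L_\star(1y)=f_{|y|}(y)$. Exhaustive search decides this part.

By (F4), a balanced machine decides $L_\star$, and $T(x)=O(|x|)$ on strings beginning with $0$.

### B.3 Proof of Theorem 4.3 and Corollary 4.4

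For $m<n$ and $x\in\{0,1\}^m$, let $f(x)=1$ if the network plays claim$(1)$ at $h_x$ with probability at least $\frac12$. Let $f(x)=0$ otherwise. If $f(x)\neq L_\star(x)$, the network misses the true claim with probability at least $\frac12$.

**Lemma B.3.** *There is a constant $C_1$, depending only on the architecture, with the following property. For each $m<n$, some program $P$ of length at most $C_1\Lambda$ makes $U$ accept within $C_1\Lambda$ steps on every query string $x\in\{0,1\}^m$ with $f(x)=1$. When $f(x)=0$, it does not accept.*

*Proof.* We describe an alternating machine $V$ that depends only on the architecture. Its input consists of $m$, the dimensions and a weight program attaining $K$. This input has length $O(\log s+K)$.

Treat the comparison with $\frac12$ as one more stage. The machine maintains an assertion about one output bit of one stage, starting with "$f(x)=1$". By (F1), $O(\log s)$ steps either settle this assertion or replace it by an assertion about one argument bit of that stage. There are four cases.

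- For a bit of the previous stage, the machine continues.
- For a bit of the dimensions, it reads its own input.
- For a weight bit, it runs $U$ on the weight program. A true assertion is accepted in $O(K+\log s)$ steps, and a false one is not accepted.
- For a bit of $h_x$, it gives a verdict or makes one query. Indeed, encode the time steps by blocks whose common length is a power of two. Each bit of $h_x$ then depends on at most one bit of $x$, whose address is found in time $O(\log s)$.

There are $O(D)$ stages, and each of the last three cases ends the recursion. So $V$ accepts exactly when $f(x)=1$, and then does so in $O(\Lambda)$ steps. Apply (F3). ∎

Set $m=2\lceil C_1\Lambda\rceil+3$. If $C$ is large enough, $n\ge C\Lambda$ ensures that $m<n$. It also ensures that $T(x)<n$ for every $x\in\{0,1\}^m$ beginning with $0$.

Take $P$ from Lemma B.3, and pad $00\,1^{|P|}\,0\,P$ with zeros to a string $x$ of length $m$. Since $m\ge C_1\Lambda$, the diagonal rule gives $L_\star(x)=1-f(x)$. By Proposition 4.1, the regret is at least
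$$\tfrac12\,2^{-c_0T(x)}\ge2^{-C\Lambda},$$
after enlarging $C$ if necessary. This proves the theorem.

For uniform families, $\Lambda=O(D\log s)$. In part 1 of the corollary this is $O(\log n)$. In part 2 the theorem forces $\log s=\Omega(n)$, and hence $d=2^{\Omega(n)}$. In part 3 we may assume $D\le n$. Then even logspace uniformity gives $\Lambda=O(D\log n+\log^2n)$, so $D=\Omega(n/\log n)$. ∎

### B.4 Proof of Proposition 4.5

Regard each reward as part of the next observation. For a history $h$ at time $t<n$, let $\rho(h,a)$ be the product of three factors: $\gamma^t$, the probability of the observations in $h$ under its actions, and the conditional expected reward of $a$. We take $\rho(h,a)=0$ on impossible histories.

After multiplication by a common denominator, these numbers are integers of $O(n)$ bits. Each is an entry of a product of $O(n)$ integer matrices from a fixed finite set. Put $V=0$ at time $n$, and
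$$V(h)=\max_a\Bigl(\rho(h,a)+\sum_oV(hao)\Bigr).$$
Choosing the first maximizing action gives an optimal policy.

One level of this recursion is a uniform $\mathsf{TC}^0$ function of constantly many $O(n)$-bit integers. By (F1), an alternating machine descends one level in time $O(\log n)$, appending constantly many symbols to $h$. A bit of $\rho(h,a)$ takes time $O(n)$, using a balanced product with $O(\log n)$ stages and one lookup in $h$. So the optimal action is computable in alternating time $O(n\log n)$.

Write the policy as a depth-two circuit with one AND gate per history, and apply Lemma A.1. The resulting Transformer has constant depth and size $2^{O(n)}$. Index the AND gates by their histories. Each weight bit is then either computable from its address in time $O(n)$, or determined by the optimal action at the history named in its address. Hence $K=O(n\log n)$.

For the second statement, use this network for the first $O(\log(1/\varepsilon))$ steps and act arbitrarily afterwards. By discounting, the remaining steps cost at most $\varepsilon$. ∎

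### B.5 Proof of Theorem 4.6

*$1\Rightarrow2$.* Suppose constant-depth, polynomial-size networks solve every $\mathcal M_\star(n)$. Pad a formula $y$ to a string $x$ of the complete part, with enough padding for its machine to halt. Choose $n>T(x)$, polynomial in $|y|$ and depending only on $|y|$.

By Proposition 4.1, the claim at $h_x$ is the truth value of $y$. Hardwiring the weights gives threshold circuits of constant depth and polynomial size for quantified Boolean formulas. This problem is $\mathsf{PSPACE}$-complete under $\mathsf{AC}^0$ reductions, so $\mathsf{PSPACE}\subseteq\mathsf{TC}^0/\mathrm{poly}$.

*$2\Rightarrow3$.* This is immediate.

*$3\Rightarrow1$.* For any finite POMDP, Appendix B.4 and (F2) compute an optimal action from $(1^n,h)$ in polynomial space. If $\mathsf{PSPACE}\subseteq\mathsf{TC}^0/\mathrm{poly}$, Lemma A.1 turns this into Transformers of constant depth, polynomial width and logarithmic precision. ∎

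### B.6 Proof of Theorem 4.7

Define $f$ as in Appendix B.3. For a network of size $s$, the function $y\mapsto f(1y)$ has Boolean circuits of size $s^{O(1)}$, with an exponent depending only on the architecture. For small enough $\beta$ and $s\le2^{\beta m}$, this is at most $2^{m/4}$.

So $f(1y)\ne f_m(y)$ on at least a $\frac12-2^{-m/4}$ fraction of the strings $y$. At each of the corresponding histories, the network misses the true claim with probability at least $\frac12$. By Appendix B.1, every action other than the true claim is strictly suboptimal there. Proposition 4.1 then gives positive regret. ∎

### B.7 Proof of Theorem 5.1

Fix a deterministic polynomial-time stack machine for the circuit value problem. Let $L$ consist of the strings $1^{|y|}\,0\,y\,z$ for which this machine accepts $y$ within $|z|$ steps. A deterministic linear-time machine decides $L$, and we build $\mathcal M_L$ from it.

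A recurrent policy solves $\mathcal M_L(n)$ as follows. While loading, it parses $y$ and then performs one machine step for each symbol of $z$. It therefore knows the true claim when $\#$ arrives. It also stores the reduced words $g_i$, which lets it follow the strategy for a true claim in Appendix B.1. No choices have to be planned, because the machine is deterministic.

All this takes $O(n)$ bits, arranged in constantly many stacks. Each update inspects constantly many top cells and shifts each stack by a bounded amount. A constant-depth ReLU network of width $O(n)$ implements the update.

On the other hand, by Proposition 4.1 and padding, any networks that solve all $\mathcal M_L(n)$ decide the circuit value problem. At constant depth and polynomial size this gives $\mathsf P\subseteq\mathsf{TC}^0/\mathrm{poly}$. At polylogarithmic depth it gives $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. This proves $1\Rightarrow2$ and the last statement of the theorem.

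Conversely, suppose $\mathsf P\subseteq\mathsf{TC}^0/\mathrm{poly}$. Unroll any polynomial-size recurrent policy into a circuit of polynomial size. Hardwire its description into threshold circuits for the circuit value problem, and apply Lemma A.1. This gives a constant-depth, polynomial-size Transformer computing the same policy, so statement 2 fails. ∎
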